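# THE EVALUATION COMPLEXITY OF NONCONVEX MINIMIZATION WITH SPARSE HESSIANS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cubic regularization finds an $\varepsilon$-stationary point of a function with $L$-Lipschitz Hessian and initial gap $\Delta$ using $O(\Delta L^{1/2}\varepsilon^{-3/2})$ evaluations. We determine how far this number can be reduced when the Hessian has a known sparsity pattern with boundedly many nonzeros per row. Let $\omega\ge2$ bound the size of the cliques of the pattern, let the variables range over $[-R,R]^n$, where $R=\infty$ is allowed, and measure stationarity in the sup-norm. For the worst such pattern, the randomized evaluation complexity is
$$Q=\min\{\Delta L^{1/2}\varepsilon^{-3/2},\ (LR^2/\varepsilon)^{\omega/3}\},$$
up to polylogarithmic factors in $n$ and $LR^2/\varepsilon$ in the upper bound and an arbitrarily small power of $Q$ in the lower bound. Thus, for fixed $L$, $\Delta$, and finite $R$, the exponent $3/2$ becomes $2/3$, $1$, and $4/3$ when $\omega=2,3,4$. For $R=\infty$ it cannot be lowered, even with four nonzeros per row. The new method solves its subproblems globally; a variant has arithmetic cost nearly linear in $n$ when the treewidth and the Hessian norm are bounded. The lower bound places no restriction on the Hessian norm.

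**Key words.** Smooth nonconvex minimization, sparse Hessians, regularization, evaluation complexity, lower bounds.

**AMS subject classifications.** 90C30, 65K05, 90C60, 68Q17, 68Q25.

## 1. Introduction.

We study the problem
$$\text{Minimize } f(x)\ \text{ subject to } x\in\Omega=[-R,R]^n, \tag{1}$$
where $f:\mathbb R^n\to\mathbb R$ has a Lipschitz-continuous Hessian and $0<R\le\infty$. Let $\pi(x)$ be the sup-norm distance from $-\nabla f(x)$ to the normal cone of $\Omega$ at $x$. At interior points, and always in the unconstrained case $R=\infty$, we have $\pi(x)=\|\nabla f(x)\|_\infty$. We call $x\in\Omega$ *$\varepsilon$-stationary* if $\pi(x)\le\varepsilon$. An *evaluation* returns $f$, $\nabla f$, and $\nabla^2f$ at one point.

Cubic regularization reaches such a point with $O(\varepsilon^{-3/2})$ evaluations [7, 16]. Birgin and Martínez [3] obtained this order with a single Bunch-Parlett-Kaufman factorization per iteration, which allows their method to exploit sparse Hessians. In their experiments, which use the sup-norm test, sparsity cuts the running time by orders of magnitude and leaves the number of evaluations roughly unchanged [3, §5.3]. That number can be large for very sparse problems: the tridiagonal problem FLETCHCR, with $n=1000$, takes more than $1400$ iterations. This raises the question of whether sparsity can save evaluations as well as linear algebra.

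The known lower bounds do not settle this question. The examples in [6] concern particular methods. The bound of Carmon, Duchi, Hinder, and Sidford [5] covers all methods, and its starting point is a function with tridiagonal Hessian. However, that function is then composed with an unknown rotation, which destroys the pattern.

On the positive side, smaller exponents are available under stronger smoothness assumptions [2, 13]. Analyses of regularization for partially separable functions retain the usual exponents [8]. Grid and trapping methods improve on local methods when $n$ is fixed [4, 15, 20, 21], and the fixed-dimensional problem with a second-order oracle is studied in [22, 23]. The exponents of these methods deteriorate as $n$ grows. Finally, a function whose Hessian pattern has bounded degree and cliques of size at most $\omega$ is a sum of functions of $\omega$ variables [12]. Tabulating their gradients to precision $\varepsilon$ takes $O(\varepsilon^{-\omega/2})$ evaluations.

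In this paper we answer the question for randomized methods and patterns of bounded degree. Let $\omega\ge2$, let $L$ be the Lipschitz constant of the Hessian, let $\Delta$ bound the initial gap, and put
$$Q=\min\left\{\Delta L^{1/2}\varepsilon^{-3/2},\ (LR^2/\varepsilon)^{\omega/3}\right\}. \tag{2}$$
We prove the following.

(a) For finite $R$, a number of evaluations equal to $(LR^2/\varepsilon)^{\omega/3}$ times a polylogarithm of $nLR^2/\varepsilon$ is sufficient (Theorem 4.1). This bound does not involve $\Delta$, which in large problems is often proportional to $n$. Tridiagonal matrices and the five- and seven-point stencils have $\omega=2$, pentadiagonal matrices have $\omega=3$, and planar patterns have $\omega\le4$.

(b) For every $\delta>0$ and all large $Q$, there is a pattern of order $n\le Q$, with degree at most $\max\{3,\omega\}$ and cliques of size at most $\omega$, on which every method needs $Q^{1-\delta}$ evaluations (Theorem 5.1).

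(c) For $\omega=2$ the lower bound also holds for the five-point stencil. If $\Delta\le LR^3$, both bounds hold for unconstrained problems whose initial level set lies inside the box (Corollaries 5.1 and 5.2).

The method in (a) replaces the cubic term with an $\ell_1$ term and enlarges the region in which the model is accurate. Its analysis is an inexact form of Ekeland's principle [10]. Conical comparisons with slowly growing slopes also occur in the trapping methods [4, 15]. The models are built by grouping variables, as in [9, 18], and by multilevel Monte Carlo integration [14].

The difficulty in (b) is that one evaluation inspects all the elements of a sparse function at once. We force the method to read a few large elements at many different places. The construction borrows monotone chains from [5], recursively locked oracles from [1], and the simulation of circuits by penalties from [11].

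Section 2 presents the algorithm and Section 3 constructs its models. Upper bounds are proved in Section 4 and lower bounds in Section 5. Section 6 lists open questions.

**Notation.** We write $g=\nabla f$, and $\|\cdot\|$ is the Euclidean or spectral norm. The vector $s_A$ agrees with $s$ on the index set $A$ and vanishes elsewhere. The $i$-th coordinate vector is $e_i$, and $\operatorname{sg}$ is the entrywise sign.

## 2. Clique decomposition and minimization algorithm.

A method receives $x^0\in\Omega$, $R$, $\varepsilon$, and the data in the following assumptions.

**Assumption A1.** *$f$ is twice continuously differentiable and $\|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|$ on $\Omega$.*

**Assumption A2.** *$\mathcal G$ is a graph on $\{1,\dots,n\}$ with degree at most $d$ and no clique larger than $\omega$, where $\omega\ge2$. If $i\ne j$ are not adjacent, then $[\nabla^2f]_{ij}=0$ on $\Omega$.*

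**Assumption A3.** *$f(x^0)-\inf_\Omega f\le\Delta$.*

In Sections 2–4, A1 and A2 hold, $R$ is finite, and $\varepsilon\le LR^2$, unless stated otherwise. Constants in $O(\cdot)$ depend only on $d$ and $\omega$.

Fix $x\in\Omega$. For a nonempty index set $C$ and $x+s\in\Omega$, define
$$f_C(s_C)=\sum_{A\subseteq C}(-1)^{|C\setminus A|}f(x+s_A).$$

**Proposition 2.1.** *We have*
$$f(x+s)-f(x)=\sum_C f_C(s_C), \tag{3}$$
*where $C$ runs over the nonempty cliques of $\mathcal G$. Each $f_C$ vanishes at $0$ and has a $2^\omega L$-Lipschitz Hessian. Given one argument for each clique, the gradients and Hessians of all the $f_C$ at those arguments can be obtained with $O(1)$ evaluations.*

*Proof:* Möbius inversion gives (3) with the sum over all nonempty sets. If $C$ contains nonadjacent indices $i\neq j$, then $f_C$ is a signed sum of mixed differences in these two coordinates, so it vanishes by A2. The second assertion follows from the definition.

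The derivatives of $f_C$ are signed sums of entries of $g(x+s_A)$ and $\nabla^2f(x+s_A)$ with indices in $C$. By A2, these entries depend only on coordinates in $C$ or adjacent to $C$. Say that two cliques conflict if they meet or are joined by an edge. An index lies in at most $2^d$ cliques, so each clique has $O(1)$ conflicts. Greedy coloring splits the cliques into $O(1)$ classes without conflicts. All the cliques of a class can be displaced simultaneously, and $2^\omega$ evaluations serve the whole class. □

The proposition does not provide the *values* of the $f_C$, because an evaluation returns only one function value.

For $\eta>0$ let $r(\eta)=\big(\eta/(2^{d+\omega}\omega^2L)\big)^{1/2}$. An *$\eta$-model at $x$* is a lower semicontinuous function $q$ on $\Omega-x$ such that
$$|f(x+s)-f(x)-q(s)|\le\eta\|s\|_1\quad\text{for all } s\in\Omega-x, \tag{4}$$
$$q(s)=g(x)^Ts+\tfrac12s^T\nabla^2f(x)s\quad\text{if }\|s\|_\infty<r(\eta). \tag{5}$$

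**Algorithm 2.1.** Let $\bar k$ be the least positive integer such that, with $\eta=\varepsilon/(6\bar k+2)$, we have $2^{1-\bar k}nR<r(\eta)$. Set $k\leftarrow0$.

**Step 1.** Using Proposition 3.2, build a function $q_k$ that is an $\eta$-model at $x^k$ with probability at least $1-1/(10\bar k+10)$.

**Step 2.** With $\sigma_k=(6k+1)\eta$, let $s^k$ be a global solution of
$$\text{Minimize } q_k(s)+\sigma_k\|s\|_1\ \text{ subject to } x^k+s\in\Omega. \tag{6}$$

**Step 3.** Set $x^{k+1}=x^k+s^k$. If $\|s^k\|_1<r(\eta)$ or $k=\bar k$, return $x^{k+1}$. Otherwise set $k\leftarrow k+1$ and go to Step 1.

## 3. Building the model.

Derivatives on a grid of spacing $h$ determine a gradient with error $O(Lh^2)$. Integrating along a path gives values with an error of the same order. The next result gains a factor of almost $h$ by random sampling.

**Proposition 3.1.** *Let $\varphi$ have a $2^\omega L$-Lipschitz Hessian on a rectangle of dimension at most $\omega$ that contains $0$ and has sides at most $2\rho$. Suppose that $\varphi(0)=0$. Let $K=2^t\ge2$ and $p\in(0,1)$, and divide each side into $K$ equal parts. From $\nabla\varphi$ and $\nabla^2\varphi$ at $O(K^\omega t\log(K/p))$ points, one can compute a quadratic on each cell so that, with probability at least $1-p$, all these quadratics approximate $\varphi$ on their cells with error $O(tL\rho^3/K^3)$.*

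*Proof:* Put $h=\rho/K$ and evaluate the derivatives at the centers of the cells. This gives a piecewise affine field $\tilde g$ with $\|\nabla\varphi-\tilde g\|=O(Lh^2)$. On each cell it also gives $\varphi$ minus its mean over the cell, with error $O(Lh^3)$. It remains to estimate the means.

Merge the cells dyadically into blocks. A block of order $a$, where $0\le a\le t$, has $2^a$ cells along each side. Let $D$ and $D+le_i$ be adjacent blocks of order $a<t$ with the same parent. The means of $\varphi$ over these blocks differ by
$$l\,\mathbb E[\partial_i\varphi(Y)]=l\,\mathbb E[\tilde g_i(Y)]+l\,\mathbb E[(\partial_i\varphi-\tilde g_i)(Y)],$$
where $Y=U+Vle_i$ and $U,V$ are independent and uniform on $D$ and $[0,1]$.

The first expectation on the right can be computed exactly, since the density of $Y$ is affine on each cell. The second term is the mean of a random variable bounded by $O(2^aLh^3)$. By Hoeffding's inequality, $O(4^a\log(K/p))$ samples per pair estimate all these differences with error $O(Lh^3)$, with total failure probability at most $p$. There are $O((K/2^a)^\omega)$ pairs of order $a$. Since $\omega\ge2$, each order needs $O(K^\omega\log(K/p))$ samples.

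The mean over a parent is the average of the means over its children. Hence the estimates give the difference between the means over any block and its parent, with error $O(Lh^3)$. Adding $t$ such differences, we recover $\varphi$ minus its global mean with uniform error $O(tLh^3)$. Subtracting the value of this approximation at $0$ completes the proof. □

**Proposition 3.2.** *Let $\eta\le LR^2$ and $p\in(0,1)$. An $\eta$-model at $x$ can be built, with probability at least $1-p$, using*
$$O\Big((LR^2/\eta)^{\omega/3}\log^{3+\omega/3}\frac{2nLR^2}{\eta p}\Big)$$
*evaluations. The model is a sum of piecewise quadratic functions, one for each clique.*

*Proof:* Write $r=r(\eta)$. We construct functions $q_C$ such that
$$|f_C(s_C)-q_C(s_C)|\le2^{-d}\eta\|s_C\|_\infty. \tag{7}$$
For $\|s_C\|_\infty\le r$, use the quadratic Taylor polynomial of $f_C$ at $0$. The choice of $r$ gives (7).

Let $\rho$ run over $2r,4r,\dots$, up to the first value that is at least $2R$. Apply Proposition 3.1 to $f_C$ on the feasible part of $\{\|s_C\|_\infty\le\rho\}$, and use the result where $\|s_C\|_\infty\ge\rho/2$. Then (7) holds provided that $K^3/\log_2K$ exceeds a suitable constant times $LR^2/\eta$. Take the least such $K$. Where closed pieces overlap, use the smallest value, so that $q_C$ is lower semicontinuous.

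There are $O(\log(2LR^2/\eta))$ radii and $O(n)$ cliques, among which we divide the failure probability equally. Proposition 2.1 lets us treat all cliques simultaneously, which gives the stated count. Finally, $q=\sum_Cq_C$ satisfies (5) by (3). It satisfies (4) because $\sum_C\|s_C\|_\infty\le2^d\|s\|_1$. □

## 4. Convergence and complexity.

The iteration bound comes from a contraction of the steps, so it does not use A3.

**Theorem 4.1.** *Assume A1, A2, $R<\infty$, and $\varepsilon\le LR^2$. Algorithm 2.1 uses*
$$O\Big((LR^2/\varepsilon)^{\omega/3}\log^{4+2\omega/3}\frac{2nLR^2}{\varepsilon}\Big)$$
*evaluations. With probability at least $9/10$, it returns an $\varepsilon$-stationary point $x$ with $f(x)\le f(x^0)$. In that event, if the level set of $x^0$ lies in the interior of $\Omega$, then $\|g(x)\|_\infty\le\varepsilon$.*

*Proof:* We have $\bar k=O(\log(2nLR^2/\varepsilon))$, so the count follows from Proposition 3.2. With probability at least $9/10$, every $q_k$ is an $\eta$-model. Assume that this is the case.

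Comparing $s^k$ with $0$ in (6), and using (4), gives
$$f(x^{k+1})+(\sigma_k-\eta)\|s^k\|_1\le f(x^k). \tag{8}$$
Comparing $s^k$ with $s^k+s^{k+1}$ gives
$$f(x^{k+1})+(\sigma_k-\eta)\|s^k\|_1\le f(x^{k+2})+(\sigma_k+\eta)(\|s^k\|_1+\|s^{k+1}\|_1).$$
Adding (8) for the index $k+1$, we get
$$(\sigma_{k+1}-\sigma_k-2\eta)\|s^{k+1}\|_1\le2\eta\|s^k\|_1.$$
Thus $\|s^{k+1}\|_1\le\frac12\|s^k\|_1$. Since $\|s^0\|_1\le2nR$, the last step satisfies $\|s^k\|_1<r(\eta)$.

By (5), $q_k$ is the Taylor polynomial near this step. The optimality conditions of (6) then place $-g(x^k)-\nabla^2f(x^k)s^k$ within sup-norm distance $\sigma_k$ of the normal cone at $x^{k+1}$. By A1,
$$\pi(x^{k+1})\le\sigma_k+\tfrac12Lr(\eta)^2\le(6\bar k+2)\eta=\varepsilon.$$
The remaining assertions follow from (8). □

The other term of (2) is the classical bound [16], which also holds for $R=\infty$. Indeed, a feasible global minimizer $s$ of $g(x)^Ts+\frac12s^T\nabla^2f(x)s+\frac L3\|s\|^3$ satisfies
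$$f(x+s)\le f(x)-\tfrac L6\|s\|^3\quad\text{and}\quad\pi(x+s)\le\tfrac32L\|s\|^2.$$
So, under A3, $O(1+\Delta L^{1/2}\varepsilon^{-3/2})$ evaluations suffice.

Solving (6) requires no evaluations, but we have no polynomial-time method for it on general patterns. For band matrices, and more generally for bounded treewidth, it can be replaced with a tractable problem.

**Corollary 4.1.** *Assume in addition that $\|\nabla^2f\|\le L_1$ on $\Omega$, with $L_1$ known, and that a tree decomposition of $\mathcal G$ of fixed width $w$ is given. Up to polylogarithmic factors in $n$, $LR^2/\varepsilon$, and $2+L_1R/\varepsilon$, an $\varepsilon$-stationary point can be found with probability at least $9/10$ using $(LR^2/\varepsilon)^{\omega/3}$ evaluations and*
$$n\big[(LR^2/\varepsilon)^{\omega/3}+(1+L_1R/\varepsilon)^{w+1}\big]$$
*arithmetic operations.*

*Proof:* Let $h=R/\lceil L_1R/\varepsilon\rceil$. Start at $0$ and restrict (6) to $h\mathbb Z^n$. Choose the least $\bar k$ with $2^{1-\bar k}nR<h$, set $\eta=\varepsilon/(12\bar k+4)$, and stop when $s^k=0$ or $k=\bar k$.

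The contraction argument is unchanged, so the last step is $0$. Then $f(x^k\pm he_i)\ge f(x^k)-\varepsilon h/2$ for every feasible choice of sign. Hence $\pm g_i(x^k)\ge-\varepsilon/2-L_1h/2\ge-\varepsilon$, which means that $\pi(x^k)\le\varepsilon$.

Every clique lies in a bag of the decomposition. Dynamic programming therefore solves the restricted subproblem with $O(n(1+2R/h)^{w+1})$ values of the functions $q_C$. Building the models takes $O(n)$ operations per evaluation, up to logarithms. □

## 5. A matching lower bound.

**Theorem 5.1.** *For every $\omega\ge2$ and $\delta>0$ there is $Q_0$ with the following property. Let $L,\Delta,\varepsilon>0$ and $R\in(0,\infty]$ be such that $Q\ge Q_0$ in (2). Then there are $n\le Q$, a graph $\mathcal G$, a point $x^0$, and a random function $f$ satisfying A1–A3 with $d=\max\{3,\omega\}$, such that every method making at most $Q^{1-\delta}$ evaluations returns an $\varepsilon$-stationary point with probability less than $1/10$. The method may be randomized, and it may receive derivatives of all orders at arbitrary points of $\mathbb R^n$.*

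We first define a discrete search problem that needs many rounds of probes. We then encode its solution in the stationary points of a smooth function. Finally, we make the Hessian of that function sparse.

Set $\theta=2\omega/3$. (Sections 5.1–5.3 use only that $3\theta$ is an integer and $4/3\le\theta\le2\omega/3$.) Let $J$ be a multiple of $3$, and let $B=2^b$ be large in terms of $J$ and $\omega$. Define
$$M=B^{(\theta-1)J},\qquad \ell_j=B^j,\qquad m_j=jb\ \ (0\le j<J),\qquad m_J=\log_2(MB^J).$$
The letter $P$ stands for a power of $B$ whose exponent depends only on $\omega$ and may change from one occurrence to the next. *The exponent never depends on $J$.* Factors $P$ will therefore be negligible when $J$ is large.

### 5.1. A search problem with locked nodes.

There are $M$ *stages*, each with $B$ *top nodes*, which have height $J$. Each top node owns $M$ *families*. A family consists of $B$ complete $B$-ary trees of height $J-1$, so it has $B^J$ leaves.

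Every node has a *share*, which is an independent uniform sign vector. Its length is $m_{j+1}$ for a node of height $j<J$, and $B\log_2M$ for a top node.

The *selector* $z_e$ of stage $e\ge2$ is the entrywise product of the shares of the top nodes of stage $e-1$. The selector $z_1$ is fixed and public. The $i$-th block of $\log_2M$ signs in $z_e$ chooses one family of the $i$-th top node of stage $e$. The $B$ roots of that family are the children of the top node.

The *label* $\operatorname{lab}(\nu)$ of a node $\nu$ of height $j\ge1$ is the $B\times m_j$ matrix whose rows are the shares of its children. Its *key* is the entrywise product of these rows. Leaves have empty labels and keys.

A *probe* names a node and guesses its key. A correct guess *opens* the node and returns its label and share. A wrong guess returns only a failure signal.

**Proposition 5.1.** *Suppose that each round allows $P_0$ probes per stage, and let $N_0=\lfloor B^J/(20P_0)\rfloor$. Any strategy opens all top nodes within $(M-1)N_0$ rounds with probability at most $M2^{-B}$.*

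*Proof:* First consider a game with one top node and its families, in which the chosen family $z$ is uniform. The player makes at most $MB^J/20$ probes, then learns $z$, and then makes at most $B^J/20$ further probes. We claim that the top node is opened with probability at most $1/2$.

Modify the game so that every probe of the top node is reported as a failure. This does not change the probability that one of these probes is correct. The first phase is now independent of $z$, so the expected number of probes in family $z$ is at most $B^J/10$.

Call a node of that family *lucky* if it is opened while one of its children is unopened. Consider an unopened node of height $j$ with an unopened child. The share of that child has affected the history only through failed guesses at the node. Hence the key is conditionally uniform among those of the $B^j$ possibilities that have not been tried.

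Each of the first $B^j/2$ probes of a node of height $j$ therefore makes it lucky with conditional probability at most $2B^{-j}$. The number of nodes of height $j$ that receive more probes is at most $2B^{-j}$ times the number of probes at that height. Give a lucky node of height $j$ weight $B^j$, and an opened leaf weight $1$. The expected total weight is at most four times the expected number of probes, and so at most $4B^J/10$.

If all roots of family $z$ are opened, every leaf is opened or has a lucky ancestor, and the total weight is at least $B^J$. This has probability at most $4/10$. If some root stays unopened, its share has affected no answer. The key of the top node is then conditionally uniform among $MB^J$ possibilities, and it has been guessed with probability at most $1/10$. This proves the claim.

Next, a player of $B$ independent copies of the game, with separate budgets, wins all of them with probability at most $2^{-B}$. This is a standard product argument (compare [17]). For each copy, take the best conditional winning probability given its history. A move changes only one of these numbers and does not increase it in expectation. Their product is thus a supermartingale.

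Return to the full problem, stopped after $(M-1)N_0$ rounds. Let $T_e$ be the round in which the last top node of stage $e$ is opened, with $T_e=\infty$ if this does not occur. For $e\ge2$,
$$\Pr[T_e<\infty\text{ and }T_e<T_{e-1}+N_0]\le2^{-B}. \tag{9}$$
To see this, let a player of the $B$ games of stage $e$ simulate the strategy, sampling all other data alone. Any $B-1$ top shares of stage $e-1$ are independent of $z_e$. The player therefore needs $z_e$ only when the last of those nodes is opened. On the event in (9), all $B$ games are won within their budgets.

If all $T_e$ are finite and none of these events occurs, then $T_M\ge T_1+(M-1)N_0>(M-1)N_0$, which is impossible. A union bound completes the proof. □

### 5.2. A function whose stationary points reveal the labels.

Fix smooth nondecreasing functions $\chi$ and $\phi$ with the following properties. The function $\chi$ equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The function $\phi$ is nonnegative, its derivative has compact support, and $\phi'\ge10$ on $[-5,5]$.

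For numbers $c_k\in[0,1]$, put $\bigwedge_kc_k=\chi\big(1-\sum_k(1-c_k)\big)$. This expression is nondecreasing in each $c_k$. It vanishes if some $c_k=0$ and equals $1$ if all $c_k=1$. For a real array $u$ and a sign array $s$, define
$$\operatorname{match}_t(u,s)=\bigwedge_k\chi(s_ku_k-t),\qquad \operatorname{pull}(u,s)=\sum_k\phi(s_ku_k).$$

Each stage has the following variables; we usually omit the stage index.

- A register $y\in\mathbb R^{B\log_2M}$, of *level* $J$, which is meant to hold the selector.
- For $1\le j\le J$ and $1\le i\le B$, a register $u_{j,i}\in\mathbb R^{B\times m_j}$ and a flag $a_{j,i}\in\mathbb R$, both of level $j$.

The flags decide which node each register represents, so that a few registers serve a whole tree. Let $i_j$ be the least $i$ with $a_{j,i}<0$, or $B$ if there is none. Let $\nu_{J,i}$ be the $i$-th top node, and let $\nu_{j-1,i}$ be the $i$-th child of $\nu_{j,i_j}$. Write $s_{j,i}=\operatorname{lab}(\nu_{j,i})$ and
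$$X_{j,i}=\operatorname{match}_2(u_{j,i},s_{j,i}),\qquad Y_{j,i}=\operatorname{match}_3(u_{j,i},s_{j,i}),\qquad \Gamma_j=\bigwedge_{l>j,\ i\le B}\chi(|a_{l,i}|-2).$$
We set $X_{0,i}=1$ and $\Gamma_J=1$.

Let $c_0=\max\{1,\|\chi'\|_\infty^2\|\phi\|_\infty\}$, $A=3c_0Bm_J$, and $w_j=(18c_0B)^j$. Note that $\ell_j\le w_j\le P\ell_j$. With $[\cdot]_i$ denoting the $i$-th row, define the *reward*
$$W_j=\Gamma_j\sum_{i=1}^B\Big(X_{j,i}\operatorname{pull}(u_{j,i},s_{j,i})+AY_{j,i}\phi(a_{j,i})\Big)+\Gamma_{j-1}\sum_{i=1}^BX_{j-1,i}\operatorname{pull}\big([u_{j,i_j}]_i,[s_{j,i_j}]_i\big).$$
Its three parts keep a correct register in place, raise its flag, and copy the shares of the children into the register of their parent.

Let $E_e=\bigwedge_iX_{J,i}$, computed in stage $e$, and let $E_0=1$. Our function is
$$\begin{aligned}\Phi=\sum_{e=1}^M\Big[&\frac{w_J}2\|y\|^2+\sum_{j,i}\frac{w_j}2\big(\|u_{j,i}\|_F^2+A(a_{j,i}+4)^2\big)\\&-E_{e-1}\Big(w_J\operatorname{pull}(y,z_e)+\operatorname{match}_2(y,z_e)\sum_{j=1}^Jw_jW_j\Big)\Big].\end{aligned} \tag{10}$$
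It is smooth, because every summand that depends on $i_j$ vanishes near the points where a flag of level $j$ changes sign.

For a variable $v$ of level $j$, write $\ell_v=\ell_j$ and call $x_v=\ell_vv$ its *scaled* version. In Sections 5.2 and 5.3, stationarity always refers to the scaled variables and to a box of radius $R'\in[PB^J,\infty]$, with $P$ sufficiently large. At an interior coordinate, $\zeta$-stationarity thus means that the derivative with respect to $v$ has modulus at most $\zeta\ell_v$.

**Proposition 5.2.** *At every $1$-stationary point of $\Phi$, and in every stage, $\operatorname{sg}(u_{J,i})$ is the label of the $i$-th top node for all $i$.*

*Proof:* The derivative of the second line of (10) with respect to a variable $v$ of level $j$ is bounded by $Pw_j$. Hence the quadratic terms exclude $1$-stationary points with $|v|\ge P$, for a larger $P$. The point is therefore interior, and $|\partial_v\Phi|\le w_j$.

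Let $\xi$ be a register entry multiplied by its target sign, taken from $s_{j,i}$ or $z_e$. All rewards in (10) are nondecreasing in $\xi$, so $\xi\ge-1$. If $\phi(\xi)$ occurs in a reward with coefficient $w_j$, then $\xi\ge\phi'(\xi)-1$, which forces $\xi>5$. Call a register *set* if $\xi>5$ for all its entries.

We use induction on the stage. Suppose that $E_{e-1}=1$. Then $y$ is set and $\operatorname{match}_2(y,z_e)=1$.

First descend through the levels, assuming that $\Gamma_j=1$. If $Y_{j,i}>0$, then $X_{j,i}=1$, so $u_{j,i}$ is set and $Y_{j,i}=1$. Thus $Y_{j,i}$ equals $1$ if the register is set and $0$ otherwise.

The flag $a=a_{j,i}$ also enters (10) through the factors $\Gamma_l$ with $l<j$. Their contribution to $\partial_a\Phi$ has modulus at most
$$c_0Bm_Jw_j+c_0\sum_{l<j}(B^2m_J+BA+Bm_J)w_l\le\tfrac13Aw_j+6c_0BAw_{j-1}=\tfrac23Aw_j.$$
Since $A\ge3$, we obtain $|a+4-Y_{j,i}\phi'(a)|\le1$. It follows that $a\ge5$ if $u_{j,i}$ is set, and $a\le-3$ otherwise. In particular $\Gamma_{j-1}=1$, and the descent continues.

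Now ascend, assuming that $X_{j-1,i}=1$ for all $i$, as is the case for $j=1$. The last part of $W_j$ shows that $u_{j,i_j}$ is set, so its flag is positive. By the definition of $i_j$, no flag of level $j$ is negative. All registers of level $j$ are therefore set. At $j=J$ we obtain the assertion for this stage, and also $E_e=1$. □

### 5.3. Making the Hessian sparse.

A *gate* computes $\psi(\sum_kc_kv_k)$, where $\sum_k|c_k|\le P$ and $\psi$ is smooth, with derivatives of orders $0$ to $3$ bounded by $P$. Its level is the least level of its arguments. Networks of gates with depth $O(1)$ compute:

- $\bigwedge$ and sums of at most $P$ bounded quantities;
- products of two bounded quantities, by polarization;
- parities of at most $P$ binary digits, by means of $\sin^2(\pi t/2)$.

For $\gamma\in\{0,2/3\}$, a *$\gamma$-term of level $j$* is a function of at most $P$ variables, all of level at least $j$, whose partial derivatives with respect to $v_1,\dots,v_k$, for $0\le k\le3$, are bounded by
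$$P\ell_j(\ell_{v_1}\cdots\ell_{v_k})^\gamma.$$
By the chain rule, this property is preserved when a layer of gates is substituted for variables of the same levels.

The next result turns computed quantities into free variables.

**Proposition 5.3.** *Let $\Psi(u)=\Psi_0(u)+\Psi_1(u,\psi(u))$, where $\Psi_1(u,v)$ is a sum of $\gamma$-terms. Suppose that each component $\psi_v$ depends only on variables whose level is at least that of $v$, and that $\psi_v$ and its first derivatives are bounded by $P$. Suppose that each variable occurs in at most $P$ terms and components. Let the functions $h_v(u,v)$, each involving a single new variable, satisfy*
$$\operatorname{sg}(v-\psi_v)\,\partial_vh_v\ge\min\{|v-\psi_v|,1\},\qquad \nabla_uh_v=-\partial_vh_v\nabla\psi_v\ \text{ if }|v-\psi_v|<1. \tag{11}$$
*Let $\zeta\le1$ and let $\Lambda$ exceed a suitable $P$. If $(u,v)$ is $\zeta$-stationary for*
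$$\Psi'(u,v)=\Psi_0(u)+\Psi_1(u,v)+\Lambda\sum_v\ell_v^{1+3\gamma}h_v(u,v),$$
*then $u$ is $P(\zeta+1/\Lambda)$-stationary for $\Psi$.*

*Proof:* Moving $v$ toward $\psi_v$ is feasible, so $\operatorname{sg}(v-\psi_v)\partial_v\Psi'\le\zeta\ell_v$. Since $|\partial_v\Psi_1|\le P\ell_v^{1+\gamma}$, (11) gives
$$|v-\psi_v|\le P\ell_v^{-2\gamma}/\Lambda<1.$$
In particular, $v$ is interior and $|\partial_v\Psi'|\le\zeta\ell_v$.

If $v$ and $v'$ occur in a term of level $j$, then $\ell_j\le\ell_v^\gamma\ell_{v'}^{1-\gamma}$. Hence $|\partial_v\partial_{v'}\Psi_1|\le P\ell_v^{2\gamma}\ell_{v'}$. Replacing every new variable $v$ with $\psi_v$ therefore changes each derivative $\partial_{v'}\Psi_1$ by at most $P\ell_{v'}/\Lambda$.

For an old variable $u_k$, the second condition in (11) yields
$$\partial_{u_k}\Psi'+\sum_v\partial_v\Psi'\,\partial_{u_k}\psi_v=\partial_{u_k}\Psi_0+\partial_{u_k}\Psi_1+\sum_v\partial_v\Psi_1\,\partial_{u_k}\psi_v.$$
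At $v=\psi(u)$ the right-hand side equals $\partial_{u_k}\Psi$. Each sum has at most $P$ nonzero summands, all with $\ell_v\le\ell_{u_k}$. Consequently,
$$|\partial_{u_k}\Psi-\partial_{u_k}\Psi'|\le P(\zeta+1/\Lambda)\ell_{u_k}.\qquad\square$$

**Proposition 5.4.** *There is a smooth function $F$ of at most $PM$ variables, which include the scaled variables of $\Phi$, with the following properties.*

*(i) Every $(1/P)$-stationary point of $F$ restricts to a $1$-stationary point of $\Phi$.*

*(ii) $\nabla^2F$ is $P$-Lipschitz on the whole space. Its pattern lies in a graph with degree at most $\max\{3,\omega\}$ and no clique larger than $\omega$.*

*(iii) $F(x^0)-\inf F\le PMB^J$ for a point $x^0$ in the box.*

*(iv) The graph and $x^0$ do not depend on the shares. At any point, $F$ and all its derivatives are determined by $P$ probes per stage.*

*Proof:* We proceed in four steps.

*Step 1: computing $\Phi$ from probes.* In each stage, associate an *address* with each pair $(j,i)$, where $0\le j\le J$ and $1\le i\le B$. The address is a binary string that lists, in this order:

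1. the entrywise product of the rows of $\operatorname{sg}(u_{j,i})$, which has $m_j$ digits and is empty for $j=0$;
2. the indices $i_{j+1},\dots,i_J$, with $b$ digits each;
3. if $j<J$, block number $i_J$ of $\operatorname{sg}(y)$.

Together with $(j,i)$, an address specifies a node and a guess, that is, a probe. Encode the answer as a string of signs consisting of a success sign, the label, and the share. After a failure all the signs are $-1$.

Let $c=\bigwedge_v\chi(|v|-1)$, where $v$ runs over the entries of $u_{j,i}$, the flags above level $j$, and, if $j<J$, the entries of $y$. Whenever $c\ne0$, the signs of these variables are given by the digits $\chi(v)$. Hence a network of depth $O(1)$ computes the address exactly when $c\ne0$.

Number the digits of the address from $0$. The gate $v$ that produces digit number $k$ satisfies
$$2^{k/\omega}\le\ell_v^{2/3}. \tag{12}$$
Indeed, if its level is $l<J$, then $k<lb$ and $\omega\ge2$. If its level is $J$, then $2^k\le MB^J\le B^{2\omega J/3}$.

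For each sign $\tau$ of the answer, call $c\tau$ a *reading* of level $j$. A reading is a smooth function of variables of level at least $j$, with first derivatives bounded by $P$.

All rewards in (10) can be computed from the variables and the readings by a network of depth $O(1)$ that does not depend on the shares. To do so, replace each expression $\varphi(su)$ that contains a secret sign $s$ with
$$\chi(\hat s)\varphi(u)+\chi(-\hat s)\varphi(-u),$$
where $\hat s$ is the corresponding reading. Multiply each $X_{j,i}$ and $Y_{j,i}$ by $\chi$ of its success reading. In the last part of $W_j$, use the shares read at level $j-1$. For $z_e$, use the parity of the top shares read in stage $e-1$.

These substitutions are exact. Consider first the top level. If some entry of $u_{J,i}$ has modulus at most $2$, both versions of its matches vanish. Otherwise $c=1$. A successful probe then supplies the true label, while a failed probe implies $\operatorname{sg}(u_{J,i})\ne s_{J,i}$, so both versions vanish. Thus $E_{e-1}$ is computed exactly, and so is $z_e$ when $E_{e-1}\ne0$. If, in addition, $\operatorname{match}_2(y,z_e)\Gamma_j\ne0$, then the address of $(j,i)$ names $\nu_{j,i}$, and the same argument applies at level $j$. In all other cases, the summands that use the readings of level $j$ vanish in both versions.

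A summand with weight $w_j$ involves only levels at least $j-1$. As a function of the variables and readings, it is thus a $0$-term. Each stage has at most $P$ gates and terms, and they involve only that stage and the preceding one.

*Step 2: storing the answers in functions of $\omega$ variables.* Fix a smooth odd function $v\mapsto\hat v$ that is the identity on $[-2,2]$, has modulus at most $3$, and has a compactly supported derivative with values in $[0,1]$. Apply Proposition 5.3 to the readings, with $\gamma=0$ and
$$h_v=v^2+c^2-2\hat vc\tau. \tag{13}$$
For $|v|\le2$ this equals $(v-c\tau)^2$. For $|v|>2$ we have $\operatorname{sg}(v)\partial_vh_v\ge2$. Hence (11) holds. The shares now occur only in the last part of (13).

Map an address $\alpha$ injectively to the point
$$\xi(\alpha)=10\sum_k\alpha_k2^{\lfloor k/\omega\rfloor}e_{1+(k\bmod\omega)}\in10\,\mathbb Z^\omega.$$
Let $\beta$ be smooth, equal to $1$ on $[-3,3]^\omega$, and compactly supported in $(-5,5)^\omega$. Define the *table*
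$$T(\xi)=\sum_\alpha\tau(\alpha)\,[\xi-\xi(\alpha)]_1\,\beta(\xi-\xi(\alpha)).$$
Let $\xi$ now be given by the same linear formula, with the outputs of the address gates in place of the $\alpha_k$. Then, at every point,
$$\hat vc\tau=T(\xi+\hat vc\,e_1)-T(\xi). \tag{14}$$
If $c=0$, both sides vanish. If $c\neq0$, then $\xi=\xi(\alpha)$ for the current address, and (14) follows from $|\hat vc|\le3$.

Substitute (14) into (13), computing $\hat vc$ and $c^2$ by gates. By (12), each of the two table terms, with its weight $2\Lambda\ell_j$, is a $(2/3)$-term of level $j$, provided that $\Lambda\le P$.

*Step 3: removing the gates.* Regard the last gate of each reward summand, and of each $c^2$, as part of the term itself. Turn all other gates into variables, one layer at a time, beginning with the layer nearest to the inputs. For each layer use Proposition 5.3 with $\gamma=2/3$ and
$$h_v=2\sqrt{1+(v-\psi_v)^2}-2.$$
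Penalties added for earlier layers contain no remaining gates, so they belong to $\Psi_0$.

The proposition is applied $O(1)$ times in all. We may therefore choose the successive weights $\Lambda\le P$ and tolerances $\zeta\ge1/P$, independently of the shares, so that (i) holds for the resulting function.

In scaled variables, this function is a separable quadratic $F_0(x)$ plus terms of the forms
$$\ell_j\,G(t/\ell_j),\qquad \ell_j^3\,G(t/\ell_j),\qquad \ell_j\,G(t/\ell_j^{1/3}). \tag{15}$$
They come from the last gates, the gate penalties, and the tables, respectively. Here $t$ is a vector of one, two, or $\omega$ linear forms in $x$, respectively. The coefficients of each form have total modulus at most $P$; for the tables this follows from (12). The derivatives of each $G$ of orders $1$ to $3$ are bounded by $P$. Thus every term in (15) has third derivatives with respect to $t$ bounded by $P$.

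*Step 4: computing the linear forms.* We use two devices, each of which defines new variables through a quadratic penalty.

- A *scaler* defines $p=cx$ by means of $(p-cx)^2$.
- An *adder* defines $p=(x+x')/2$ and an unused output $p'=(x-x')/2$ by means of
$$\Big(p-\frac{x+x'}2\Big)^2+\Big(p'-\frac{x-x'}2\Big)^2.$$

The product $xx'$ cancels in the adder, so its pattern is a cycle of length four.

Halve each variable, distribute it through a binary tree of copies, and compute each linear form, divided by $P$, with a binary tree of adders. The factor $P$ is absorbed into $G$. Give each adder and each term in (15) its own copies of its inputs, and let every connection be a path of at least two scalers.

The resulting pattern has degree at most $\max\{3,\omega\}$. All its triangles lie within the inputs of a single term. Since the terms act on disjoint sets of variables, (ii) follows.

The exact values of the new variables are $p=Sx$, where the rows of $S$ have $\ell_1$-norm at most $1/2$ and the columns have at most $P$ nonzeros. The sum of the new penalties is $\|U(p-Sx)\|^2$, with $U$ unit triangular. Let $F_1(p)$ be the sum of the terms (15), and put
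$$F(x,p)=F_0(x)+F_1(p)+\Lambda'\|U(p-Sx)\|^2.$$
The weight $\Lambda'$ does not affect third derivatives, so it may be as large as we wish.

At a $\zeta$-stationary point with $\zeta\le1$, the direction $Sx-p$ is feasible for $p$. Therefore,
$$2\Lambda'\|U(p-Sx)\|^2\le(\|\nabla F_1(p)\|_\infty+1)\,\|p-Sx\|_1.$$
The gradient and Hessian of $F_1$ are bounded. Hence $p-Sx\to0$ uniformly over such points as $\Lambda'\to\infty$, and $p$ is interior when $\Lambda'$ is large. Moreover,
$$\nabla_xF+S^T\nabla_pF=\nabla F_0(x)+S^T\nabla F_1(p).$$
For large $\Lambda'$, it follows that $x$ is $P\zeta$-stationary for $F_0(x)+F_1(Sx)$. One value of $\Lambda'$ serves all the finitely many choices of shares. This proves (i).

To define $x^0$, set the variables of $\Phi$ and the reading variables to zero. Give all gates, scalers, and adders their exact values. This point does not depend on the shares, and the penalties of Steps 3 and 4 vanish there. These penalties and $F_0$ are nonnegative, and $F_0(x^0)\le PMB^J$. There are at most $PM$ other terms, each bounded by $PB^J$. This proves (iii).

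Finally, only the tables depend on the shares. Near any point, a table depends on at most one answer. This proves (iv). □

### 5.4. Proof of the lower bound and two variants.

*Proof of Theorem 5.1:* By Propositions 5.2 and 5.4, an evaluation of $F$ can be simulated by one round of probes. A $(1/P)$-stationary point opens all top nodes in one further round. By Proposition 5.1, if $J$ is large, a method making at most $B^{\theta J}/P$ evaluations succeeds with probability at most $M2^{-B}$. This is less than $1/10$ for large $B$.

Now fix $P=B^\kappa$, with $\kappa=\kappa(\omega)$ large enough for all the preceding assertions. Choose $J$ so large that
$$(1-\delta)\,\theta(J+3\kappa)<\theta J-\kappa.$$
Let $B$ be the largest power of two with $B^{J+3\kappa}\le Q^{1/\theta}$. If $Q_0$ is large, then $B$ is large and $Q^{1-\delta}\le B^{\theta J}/P$. By (2),
$$P^2B^J\le R\sqrt{L/\varepsilon},\qquad P^3MB^J\le Q\le\Delta L^{1/2}\varepsilon^{-3/2}. \tag{16}$$

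Define
$$f(x)=P^2\varepsilon^{3/2}L^{-1/2}\,F\Big(\frac{x}{P\sqrt{\varepsilon/L}}\Big),\qquad R'=\frac{R}{P\sqrt{\varepsilon/L}},$$
and rescale $x^0$ accordingly. The Hessian of $f$ is $L$-Lipschitz. By (16), we have $R'\ge PB^J$, the initial gap is at most $\Delta$, and $n\le PM\le Q$. The $\varepsilon$-stationary points of $f$ correspond to the $(1/P)$-stationary points of $F$. □

**Corollary 5.1.** *For $\omega=2$, the lower bound of Theorem 5.1 also holds when $\mathcal G$ is the $\lfloor Q\rfloor\times\lfloor Q\rfloor$ grid, that is, the pattern of the five-point stencil.*

*Proof:* The pattern in Step 4 consists of single vertices, edges, and four-cycles, joined by paths of scalers. These paths may have any length between $2$ and $P$. Place consecutive stages in adjacent grid squares of side $P$, and draw the paths so that they meet only at perpendicular crossings.

At a crossing of paths that carry $x$ and $x'$, compute $p=(x+x')/2$. On one side, average $p$ with $-x/2$ to obtain $x'/4$. On the other, average $p$ with $-x'/2$ to obtain $x/4$. Then multiply both results by $4$. This is the linear analogue of the usual crossover made of three exclusive-or gates. It is planar, has constant size and degree at most three, and preserves the bound on the rows of $S$.

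Planar graphs of degree at most four can be drawn in a grid with disjoint paths as edges [19]. Thus the crossovers fit after refining the grid by a constant factor, with each adder placed on a unit square. The layout occupies a $P\times PM$ rectangle, and the columns of $S$ still have at most $P$ nonzeros. Let $f$ be independent of the unused grid variables. The rest of the proof is unchanged. □

**Corollary 5.2.** *If $R<\infty$ and $\Delta\le LR^3$, the lower bound of Theorem 5.1 also holds for finding $x\in\mathbb R^n$ with $\|g(x)\|_\infty\le\varepsilon$, among functions whose level set $\{x:f(x)\le f(x^0)\}$ lies in $(-R,R)^n$.*

*Proof:* Use $\theta=\min\{2\omega/3,3\}$ and $R'=\infty$. The hypothesis gives $Q\le(R\sqrt{L/\varepsilon})^\theta$, so (16) remains valid.

For each scaled variable introduced before Step 4, add the term $\max\{0,|x_v|-R_0\}^3$, where $R_0=PB^J$ is sufficiently large. For the variables of $\Phi$, this only strengthens the first paragraph of the proof of Proposition 5.2. For the other variables, it can be included in $h_v$ without violating (11). In Step 4 these terms become part of $F_0$. Proposition 5.4 therefore remains valid, with $F$ now twice continuously differentiable.

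On the level set, each added term is at most $PMB^J\le PB^{3J}$. Hence $\|x\|_\infty\le PB^J$ there. The same bound holds for $p$ when $\Lambda'$ is large. After enlarging $\kappa$ and rescaling, the level set lies in $(-R,R)^n$. □

## 6. Conclusions.

For randomized methods, the sup-norm test, and patterns of bounded degree, the worst-case number of evaluations is governed by the size of the largest clique of the Hessian pattern. Let $\omega\ge2$, let $L$, $\Delta$, and $R<\infty$ be fixed, and let $n$ be polynomial in $1/\varepsilon$. Then the optimal exponent of $1/\varepsilon$ over such patterns is $\min\{\omega/3,3/2\}$. Cubic regularization is therefore suboptimal when $\omega\le4$. Without a bound on the variables, the exponent $3/2$ is optimal even for a known pattern with four nonzeros per row.

These are worst-case results, and Algorithm 2.1 has not been tested numerically. It requires $L$ and $R$, and its constants grow exponentially with $d$.

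Several questions remain open:

1. Is the exponent $2/3$ optimal for tridiagonal Hessians, as it is for the five-point stencil?
2. Can a deterministic method attain Theorem 4.1?
3. Can the same number of evaluations be achieved with polynomial arithmetic cost on every pattern of bounded degree?
4. How does the lower bound change when $\|\nabla^2f\|$ is bounded by a constant?

## REFEREN­CES

[1] E. Bernstein and U. Vazirani, *Quantum complexity theory*, SIAM Journal on Computing, 26 (1997), pp. 1411–1473.

[2] E. G. Birgin, J. L. Gardenghi, J. M. Martínez, S. A. Santos, and Ph. L. Toint, *Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models*, Mathematical Programming, 163 (2017), pp. 359–368.

[3] E. G. Birgin and J. M. Martínez, *Cubic regularization method based on mixed factorizations for unconstrained minimization*, preprint, 2018.

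[4] S. Bubeck and D. Mikulincer, *How to trap a gradient flow*, in Conference on Learning Theory, 2020.

[5] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points I*, Mathematical Programming, 184 (2020), pp. 71–120.

[6] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems*, SIAM Journal on Optimization, 20 (2010), pp. 2833–2852.

[7] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *Adaptive cubic regularisation methods for unconstrained optimization. Part II*, Mathematical Programming, 130 (2011), pp. 295–319.

[8] X. Chen, Ph. L. Toint, and H. Wang, *Complexity of partially separable convexly constrained optimization with non-Lipschitzian singularities*, SIAM Journal on Optimization, 29 (2019), pp. 874–903.

[9] A. R. Curtis, M. J. D. Powell, and J. K. Reid, *On the estimation of sparse Jacobian matrices*, Journal of the Institute of Mathematics and its Applications, 13 (1974), pp. 117–119.

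[10] I. Ekeland, *On the variational principle*, Journal of Mathematical Analysis and Applications, 47 (1974), pp. 324–353.

[11] J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani, *The complexity of computing KKT solutions of quadratic programs*, in ACM Symposium on Theory of Computing, 2024. arXiv:2311.13738.

[12] A. Griewank and Ph. L. Toint, *On the unconstrained optimization of partially separable functions*, in Nonlinear Optimization 1981, M. J. D. Powell, ed., Academic Press, 1982, pp. 301–312.

[13] C. He and S. Zhang, *Proximal point Newton methods for nonconvex optimization*, 2026. arXiv:2610.36256.

[14] S. Heinrich, *Multilevel Monte Carlo methods*, in Large-Scale Scientific Computing, Lecture Notes in Computer Science 2179, Springer, 2001, pp. 58–67.

[15] A. Hollender and M. Zampetakis, *The computational complexity of finding stationary points in non-convex optimization*, in Conference on Learning Theory, 2023.

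[16] Y. Nesterov and B. T. Polyak, *Cubic regularization of Newton method and its global performance*, Mathematical Programming, 108 (2006), pp. 177–205.

[17] N. Nisan, S. Rudich, and M. Saks, *Products and help bits in decision trees*, SIAM Journal on Computing, 28 (1999), pp. 1035–1050.

[18] M. J. D. Powell and Ph. L. Toint, *On the estimation of sparse Hessian matrices*, SIAM Journal on Numerical Analysis, 16 (1979), pp. 1060–1074.

[19] L. G. Valiant, *Universality considerations in VLSI circuits*, IEEE Transactions on Computers, 30 (1981), pp. 135–140.

[20] S. A. Vavasis, *Black-box complexity of local minimization*, SIAM Journal on Optimization, 3 (1993), pp. 60–80.

[21] H. Zhou, M. Sugiyama, and T. Suzuki, *Finding stationary points under higher-order smoothness: Trapping algorithms and first-order lower bounds*, 2026. arXiv:2610.02791.

[22] *Deterministic query complexity for box-constrained first-order stationarity in fixed dimension with an exact second-order oracle*, preprint. arXiv:2612.44190.

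[23] *Randomized query complexity for box-constrained first-order stationarity in fixed dimension with an exact second-order oracle*, preprint. arXiv:2612.46252.
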